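# The least roughness attainable with periodic controls in the weakly noisy Kuramoto–Sivashinsky equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the least time-averaged root-mean-square roughness that finitely many Fourier actuators can give the stochastic Kuramoto–Sivashinsky equation as the noise strength $\sigma$ tends to zero. The periodic domain is fixed, with at least one unstable and no neutral nonconstant mode, and the noise excites every nonconstant mode. If the actuated wavenumbers have greatest common divisor one, the optimum over all non-anticipating controls is of order $\sigma^{1/p}$. Here $p$ is the least integer such that every unstable wavenumber is a signed sum of at most $p$ actuated ones. Otherwise the optimum is of order $(\log(1/\sigma))^{-1/2}$. The latter is also the optimal order without feedback, for every nonempty finite set of actuated wavenumbers. The results hold for both the Burgers and the KPZ nonlinearity.

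## 1. Introduction

Sputtered surfaces and thin liquid films roughen because a long-wave instability amplifies microscopic fluctuations. A standard model of this mechanism is the stochastic Kuramoto–Sivashinsky (sKS) equation. Gomes, Kalliadasis, Papageorgiou, Pavliotis and Pradas [10] proposed a linear feedback method for steering its roughness to a target. Their periodic controls are Fourier actuators that act on every unstable mode. Their design formula, computed from the linear part of the equation, allows any target above a residual value proportional to the noise strength $\sigma$. This leaves open whether another control law can beat the order $\sigma$, and what can be achieved when some unstable modes have no actuator.

Here we answer both questions for weak noise, on a fixed domain without neutral modes. No control law with finitely many Fourier actuators beats the order $\sigma$, and this order is attainable exactly when all unstable modes are actuated. In all other cases the linearized equation cannot be stabilized. The roughness of the nonlinear equation can nevertheless be made to vanish with $\sigma$, and we find the optimal rate for every set of actuated wavenumbers. With $n$ unstable wavenumbers and actuators on the lowest $l$, it is $\sigma^{1/\lceil n/l\rceil}$. We also find the optimal rate without feedback.

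Several earlier studies are close to these questions. Priyanka, Täuber and Pleimling [16] used perturbation theory and simulations to show that the nonlinearity limits the roughness accessible to linear Fourier feedback in the Kardar–Parisi–Zhang (KPZ) equation. Grigoriev and Handel [12] studied the noise level at which a linear controller fails. Azmi, von der Heydt and Rodrigues [2] proved mean-square stabilization, up to a noise-dependent residual, for parabolic equations with Lipschitz nonlinearity and suitably many actuators. Harrison and Bradley [14] found numerically that time-periodic coefficients can suppress KS chaos. Gao [7] proved approximate controllability of the deterministic KS equation by finitely many Fourier modes. Approximate controllability does not determine the roughness created while steering, nor how often noise forces the steering to be repeated. To our knowledge, matching bounds over all control laws have not been obtained before.

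Our constructions borrow several ideas. Generating new control directions through a quadratic term, and passing from approximate to exact control of a projection by a degree argument, are due to Agrachev and Sarychev [1]. We use the scaling form of their method [9]. Approximately reachable maps, including diffeomorphisms, are treated as a closed semigroup by Beauchard and Pozzoli [3]. Weighted dilations and sampled feedback come from the theory of homogeneous systems [13, 15]. The absorbing ball comes from the background-flow method [4, 11], used for the sKS equation in [8]. The main new ingredients are the lower bounds, and the fact that open-loop KS dynamics can approximate any bounded linear operator that respects its symmetries.

Section 2 states the result, and Section 3 collects a priori estimates. The lower bounds are proved in Section 4. Open-loop and feedback controls attaining them are constructed in Sections 5 and 6, and Section 7 concludes.

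## 2. The controlled sKS equation

Let $H$ be the space of real, mean-zero $L^2$ functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\langle u,v\rangle=\frac1{2\pi}\int uv\,dx$, $\|u\|_s^2=\sum_{k\ne0}|k|^{2s}|\hat u_k|^2$ and $\|u\|=\|u\|_0$. Consider

$$du=\big(Au+B(u)+f\big)\,dt+\sigma\,dW,\qquad W=\sum_{k\neq0}q_k\beta_k(t)e^{ikx},\tag{1}$$

with a deterministic initial condition in $H$. Here $A=-\nu\partial_x^4-\partial_x^2$, $B(u,v)=-\frac12(uv)_x$ and $B(u)=B(u,u)$. The $\beta_k$, $k\geq1$, are independent standard complex Brownian motions for a filtration $(\mathcal F_t)$, and $\beta_{-k}=\bar\beta_k$. Throughout we assume

$$0<\nu<1,\qquad \nu^{-1/2}\notin\mathbb N,\qquad 0<q_k=q_{-k}\le C|k|.\tag{2}$$

The eigenvalues of $A$ are $\lambda_k=k^2-\nu k^4$. The unstable modes are $0<|k|\le n=\lfloor\nu^{-1/2}\rfloor$. We set $\lambda=\max_{k\neq 0}\lambda_k>0$ and $\mu=\min_{k\ne0}|\lambda_k|>0$.

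Fix a nonempty finite set $S$ of positive integers, and let $d=\gcd S$. A *control* $f$ is a progressively measurable process with locally square-integrable paths and values in
$$H_S=\operatorname{span}\{\cos kx,\ \sin kx:\ k\in S\}.$$
It is *open-loop* if it is deterministic. Its size is neither restricted nor penalized.

### 2.1 The least surface roughness

With the Burgers nonlinearity the surface is $u$, and its roughness is $r=\|u\|$. With the KPZ nonlinearity $\frac12h_x^2$ the surface is $h$, the slope $u=-h_x$ solves (1), and $r=\|u\|_{-1}$. Space-time white noise corresponds to $q_k=1$ and $q_k=|k|$ respectively, so (2) covers both. Define
$$r_*^2=\inf_f\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,r(t)^2\,dt,$$
and let $r_{\rm ol}^2$ be the same infimum over open-loop controls.

Let $\ell(k)$ be the least number of elements of $\pm S$, with repetitions allowed, that sum to $k$. We put $\ell(k)=\infty$ if $d\nmid k$. Then $\ell(a+b)\le\ell(a)+\ell(b)$. When $d=1$, set
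$$p=\max_{1\le k\le n}\ell(k).$$

**Theorem 1.** *Assume (2). There are $c,C,\sigma_0>0$, depending only on $\nu$, $S$ and $(q_k)$, such that the following hold for $0<\sigma<\sigma_0$, either nonlinearity and every initial condition.*

*(a) If $d=1$, then $c\,\sigma^{1/p}\le r_*\le C\sigma^{1/p}$.*

*(b) If $d>1$, then $c\le r_*\sqrt{\log(1/\sigma)}\le C$.*

*(c) For every $d$, $c\le r_{\rm ol}\sqrt{\log(1/\sigma)}\le C$.*

*The upper bounds are achieved by controls bounded uniformly in $t$ and $\sigma$.*

Since $\|u\|_{-1}\le\|u\|$, we prove the lower bounds for $\|u\|_{-1}$ and the upper bounds for $\|u\|$.

For the value $\nu=0.05$ used in [10] we have $n=4$, and the theorem gives:

| $S$ | $\{1,2,3,4\}$ | $\{1,2\}$ | $\{5,6,7,9\}$ | $\{1\}$ | $\{2,4\}$ |
|---|---|---|---|---|---|
| order of $r_*$ | $\sigma$ | $\sigma^{1/2}$ | $\sigma^{1/2}$ | $\sigma^{1/4}$ | $(\log(1/\sigma))^{-1/2}$ |

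**Remark 1.** For an integer $j\ge1$, the least $|S|$ for which $r_*=O(\sigma^{1/j})$ lies between $\frac12((2n+1)^{1/j}-1)$ and $j(n+1)^{1/j}$. Indeed, $p\le j$ forces $(2|S|+1)^j\ge2n+1$. Conversely, take $S=\{ab^i:1\le a<b,\ 0\le i<j\}$ with $b=\lceil(n+1)^{1/j}\rceil$.

**Remark 2.** Adding a constant actuator changes nothing. In the KPZ case the mean does not enter the dynamics. In the Burgers case a mean $\bar u(t)$ is removed by passing to the frame moving with velocity $\bar u(t)$. This preserves $H_S$ and, by Lévy's characterization, the Brownian property of the noise.

## 3. Splitting and a priori estimates

Constants below do not depend on $\sigma$, which is always assumed small. Since $|\widehat{B(u,v)}_k|\le|k|\|u\|\|v\|$, we have
$$\|e^{tA}B(u,v)\|\le C(1+t^{-3/8})e^{\lambda t}\|u\|\|v\|.\tag{3}$$
The mild form of (1), started at time $s$, is
$$u(t)=e^{(t-s)A}u(s)+\int_s^te^{(t-t')A}(B(u)+f)\,dt'+\omega_s(t),\qquad \omega_s(t)=\sigma\int_s^te^{(t-t')A}dW.\tag{4}$$
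By (3), it is locally well posed in $H$, with smooth dependence on $u(s)$ and on the path $\omega_s$.

Following the usual splitting [6, 10], we write $u=v+w$, where $dw=-\nu w_{xxxx}dt+\sigma dW$ and $w(0)=0$. Then
$$v_t=Av+B(u)+f-w_{xx}.\tag{5}$$
As $\sum q_k^2|k|^{-7/2}<\infty$, the Gaussian processes $w$ and $\omega_s$ have continuous paths in $H$ [5]. For every $j$ and $s$,
$$\mathbb E\sup_{[s,s+1]}\|w\|^j\le C_j\sigma^j,\qquad \mathbb E\sup_{[s,s+\tau]}\|\omega_s\|^j\le C_j(\sigma e^{\lambda\tau})^j.\tag{6}$$
The second bound follows from the case $\tau=1$ by summing the contributions of unit intervals. Inequality (7) below shows that solutions are global, and its derivation gives $v\in L^2_{\rm loc}(H^2)$.

**Lemma 1.** *There is $R_0=R_0(\nu)$ such that the following hold for small $\sigma$.*

*(i) If $\|f\|\le M$ at all times, then $\limsup_{t\to\infty}\mathbb E\|u(t)\|^4\le C(M)$.*

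*(ii) If $\|u(s)\|\le1/\sigma$, and $f=0$ and $\|w\|\le\sigma^{1/2}$ on $[s,s+1/\sigma]$, then $\|u(s+1/\sigma)\|\le R_0$.*

*Proof.* Put $a=2+2/\nu$. Take a smooth $\eta\ge0$ of mean one, supported in an interval of length $1/(2\pi a)$. Define $\phi\in H$ by $\phi'=2a(1-\eta)$. For mean-zero $V$,
$$\langle\eta,V^2\rangle\le\langle\eta,V\rangle^2+a^{-1}\|V\|_1^2,\qquad \langle\phi',V\rangle=-2a\langle\eta,V\rangle.$$
Consequently
$$-\langle AV,V\rangle+\tfrac12\langle\phi',V^2\rangle+\langle\phi',V\rangle^2\ge\tfrac\nu2\|V\|_2^2+2\|V\|^2,$$
and the same holds for each translate $\phi_b=\phi(\cdot+b)$.

Take $V=v-\phi_{b(t)}$ with $\dot b=\langle\phi_b',V\rangle$. By (5), $\frac12\frac d{dt}\|V\|^2$ equals minus the left side above, plus
$$\langle A\phi_b+B(\phi_b)+f,V\rangle+\langle w(V+\phi_b)+\tfrac12w^2,V_x\rangle-\langle w,V_{xx}\rangle.$$
These terms are at most $C\|V\|_2(1+\|f\|+\|w\|^2+\|w\|\|V\|)$. Hence
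$$\frac d{dt}\|V\|^2\le(-4+C\|w\|^2)\|V\|^2+C(1+\|f\|^2+\|w\|^4).\tag{7}$$
This gives (ii).

In $L^2(s,t;H)$, the covariance of $w$ has norm at most $C\sigma^2$ and trace at most $C\sigma^2(t-s)$. Diagonalizing it gives $\mathbb E\exp(K\int_s^t\|w\|^2)\le e^{CK\sigma^2(t-s)}$ for fixed $K$ and small $\sigma$. Part (i) follows from (7) by the inequalities of Gronwall, Minkowski and Hölder. ∎

## 4. Lower bounds for arbitrary controls

An unactuated unstable mode receives random kicks of size $\sigma$, which the quadratic term must cancel. We show that a solution of roughness $r$ can only supply a force of size about $r^{\ell(k)}$ to mode $k$.

### 4.1 Estimates on a time window

Let $\Pi_j$ and $Q_j$ project onto the modes with $\ell(k)=j$ and $\ell(k)\ge j$. Thus $Q_1$ is the identity on $H$, and $Q_2f=0$. Take $\gamma=\mu/(2p)$ for part (a), and $\gamma=\mu/2$ for parts (b) and (c). Put $\Lambda=\gamma^{-1}\log(1/\sigma)$. For a time $t\ge\Lambda+1$, define
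$$\rho(s)=e^{-\gamma|s-t|},\qquad I=[t-\Lambda,t+\Lambda],\qquad I'=[t-\Lambda-1,t+\Lambda].$$
Note that $\rho(t\pm\Lambda)=\sigma$. The next two lemmas are pathwise.

**Lemma 2.** *Let $D=\|u\|_{-1}^2+\|w\|^2+\|w\|^4$. There is $c_1>0$ such that $\int_{I'}D\le c_1$ implies*
$$\sup_I\|Q_2v\|_{-1}\le1,\qquad\int_I\|u\|^2\le C\int_{I'}D,\qquad\int_I\rho^2\|u\|^2\le C\int_{I'}\rho^2D.$$

*Proof.* Let $z=Q_2v$, and let $Z$ be its mean-zero primitive. Then $\|Z\|^2\le2D$ and $u=z+\Pi_1u+Q_2w$. By (5),
$$\tfrac12\tfrac d{ds}\|Z\|^2=-\nu\|z\|_1^2+\|z\|^2-\tfrac12\langle u^2,Z\rangle+\langle w,z\rangle.$$
We have $\|z\|^2\le\|Z\|\|z\|_1$ and $\|Z\|_\infty\le C\|z\|_1$. As $\Pi_1$ has finite rank,
$$|\langle u^2,Z\rangle|\le C\big(\|Z\|\|z\|_1^2+\|Z\|\|u\|_{-1}^2+\|w\|^2\|z\|_1\big).$$
Thus, as long as $\|Z\|$ stays below a small constant $c_0\le1$,
$$\tfrac d{ds}\|Z\|^2+\nu\|z\|_1^2\le CD.$$
Start from a point of $I'\setminus I$ at which $D$ is at most its average over that unit interval. If $c_1$ is small, $\|Z\|$ cannot reach $c_0$ in the rest of $I'$. Integrate the last inequality with and without the weight $\rho^2$, using $|(\rho^2)'|\|Z\|^2\le C\rho^2D$. ∎

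**Lemma 3.** *Let $j\ge1$ and $j\gamma\le\mu/2$. Suppose that $\|y(t\pm\Lambda)\|_{-1}\le C$ and that, on $I$,*
$$\dot{\hat y}_k=\lambda_k\hat y_k+\mathcal N_k+k^2\hat g_k,\qquad|\mathcal N_k(s)|\le|k|\,\mathcal N(s).$$
*Then*
$$\|\rho^jy\|_{L^2(I;H)}\le C\Big(\sigma+\int_I\rho^j\mathcal N+\|\rho g\|_{L^2(I;H)}\Big).\tag{8}$$
*Moreover, for unstable $k$, the quantity $G_k=\hat y_k(t)+k^2\int_t^{t+\Lambda}e^{-\lambda_k(s-t)}\hat g_k\,ds$ satisfies*
$$|G_k|\le C\Big(\sigma^2+\int_I\rho^j\mathcal N\Big).\tag{9}$$

*Proof.* Solve forward from $t-\Lambda$ when $\lambda_k<0$, and backward from $t+\Lambda$ when $\lambda_k>0$. We have
$$e^{-|\lambda_k||s-s'|}\rho(s)^j\le e^{-|\lambda_k||s-s'|/2}\rho(s')^j,\qquad|\lambda_k|\ge ck^4.$$
Young's convolution inequality therefore gives
$$\|\rho^j\hat y_k\|_{L^2(I)}\le C\Big(\frac{\sigma}{k^2}\sum_\pm|\hat y_k(t\pm\Lambda)|+\frac1{|k|}\int_I\rho^j\mathcal N+\|\rho\hat g_k\|_{L^2(I)}\Big).$$
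Squaring and summing over $k$ proves (8). For (9), use
$$G_k=e^{-\lambda_k\Lambda}\hat y_k(t+\Lambda)-\int_t^{t+\Lambda}e^{-\lambda_k(s-t)}\mathcal N_k\,ds$$
and $\lambda_k\ge2j\gamma$. ∎

In our applications $y$ is adapted and, for the chosen $k$, $\hat g_k$ is a fixed nonzero multiple of $\hat w_k$. Conditionally on $\mathcal F_t$, the variable $G_k$ is then a complex Gaussian with isotropic covariance of size at least $c\sigma^2$. Whatever the control, we obtain
$$\mathbb P(|G_k|\le\varepsilon\sigma)\le C\varepsilon^2.\tag{10}$$

### 4.2 Proof of the lower bounds

Suppose that a control has $\liminf_{T\to\infty} T^{-1}\int_0^T\mathbb E\|u\|_{-1}^2<J$. Averaging over the centre of the window gives a deterministic $t$ with $\mathbb E\int_{I'}(\Lambda^{-1}+\rho^2)\|u\|_{-1}^2\le CJ$. By (6) and Markov's inequality, with probability at least $0.9$,
$$\int_{I'}(\Lambda^{-1}+\rho^2)\|u\|_{-1}^2\le CJ,\qquad\int_{I'}(\Lambda^{-1}+\rho^2)(\|w\|^2+\|w\|^4)\le C\sigma^2.\tag{11}$$
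In each case below $\Lambda(J+\sigma^2)$ is small. On this event Lemma 2 then yields
$$\sup_I\|Q_2v\|_{-1}\le1,\qquad\int_I(\Lambda^{-1}+\rho^2)\|u\|^2\le C(J+\sigma^2).\tag{12}$$
We reach a contradiction by fixing a small $\delta>0$ and then taking $\sigma$ small. The constants $C$ depend on neither $\delta$ nor the control.

**Part (a), $p=1$.** Take $J=\delta^2\sigma^2$ and a positive $k\notin S$. Test the $k$th component of (1) against $\chi(s-t)$, where $0\ne\chi\in C_c^\infty(0,1)$. By (11) and (12),
$$\Big|\sigma q_k\int\chi(s-t)\,d\beta_k(s)\Big|\le C\int_t^{t+1}\big(\|u\|_{-1}+\|u\|^2\big)\le C(\delta\sigma+\sigma^2).$$
The stochastic integral has a fixed nondegenerate Gaussian law, so this cannot hold with probability $0.9$.

**Part (a), $p\ge2$.** Take $J=\delta^2\sigma^{2/p}$. For $j\geq2$, write $u^2=\sum_{a=1}^{j-2}(\Pi_au)u+(Q_{j-1}u)u$. By subadditivity, only $(\Pi_au)(Q_{j-a}u)$ contributes to a mode of $(\Pi_au)u$ with $\ell(k)\ge j$. For such modes,
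$$|\widehat{(u^2)}_k|\le\mathcal N^{(j)}:=\sum_{a=1}^{j-1}\|Q_au\|\,\|Q_{j-a}u\|.$$
Put $E_j=\|\rho^jQ_ju\|_{L^2(I;H)}$. For $2\le j\le p$, apply Cauchy–Schwarz and (8), with $y=Q_jv$ and $g=Q_jw$. This gives
$$\int_I\rho^j\mathcal N^{(j)}\le\sum_{a=1}^{j-1}E_aE_{j-a},\qquad E_j\le C\Big(\sigma+\sum_{a=1}^{j-1}E_aE_{j-a}\Big).$$
By (12), $E_1\le C\delta\sigma^{1/p}$. Induction gives $E_j\le C\delta\sigma^{j/p}$ for $j<p$, and hence $\int_I\rho^p\mathcal N^{(p)}\le C\delta^2\sigma$.

Choose an unstable $k$ with $\ell(k)=p$. By (9) with $j=p$, we have $|G_k|\le C(\delta^2+\sigma)\sigma$ with probability at least $0.9$. This contradicts (10).

**Parts (b) and (c).** Take $J=\delta^2/\Lambda$. We compare $u$ with a second solution $\tilde u=\tilde v+\tilde w$ that has the same control.

- If $d>1$, let $\tilde u$, $\tilde v$, $\tilde w$ be the translates of $u,v,w$ by $2\pi/d$.
- For part (c), let $\tilde u$ be driven by $-W$. Since $f$ is deterministic, $(\tilde u,\tilde w)$ has the law of $(u,w)$.

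With probability at least $0.8$, both solutions satisfy (11) and (12).

The control cancels from the equation for $y=v-\tilde v$. This equation has the form in Lemma 3, with $g=w-\tilde w$ and $\mathcal N=\|u+\tilde u\|\|u-\tilde u\|$. The endpoint bound for $Q_2y$ is in (12). It also holds for $\Pi_1y$, since $\Pi_1y$ and its time derivative have bounded $L^1$ norms on unit subintervals of $I$. By (11) and (12),
$$\int_I\rho\,\mathcal N\le C\delta\big(\|\rho y\|_{L^2(I;H)}+\sigma\big).$$
For small $\delta$, (8) with $j=1$ now gives $\|\rho y\|_{L^2(I;H)}\le C\sigma$. Then (9) gives $|G_1|\le C(\delta+\sigma)\sigma$. But mode $1$ is unstable, and $\hat g_1$ equals $(1-e^{2\pi i/d})\hat w_1$ or $2\hat w_1$. This contradicts (10). ∎

## 5. Open-loop controls

The logarithmic bound leaves room for one burst of bounded cost in each time interval of length $c\log(1/\sigma)$. Between bursts, perturbations grow by a power of $1/\sigma$. We therefore construct a burst that removes the unstable directions exactly, to first order, without measuring them.

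### 5.1 Maps produced by pulses

A *pulse* is a bounded deterministic control on a finite time interval. Its *map* is the corresponding solution map without noise. We work with the height $h$, where $u=-h_x$:
$$h_t=Ah+\tfrac12h_x^2+f,\qquad h\in X=C(\mathbb T)/\mathbb R.\tag{13}$$
The control space is unchanged, since $\partial_x$ maps $H_S$ onto itself. Through $u=-h_x$, the space $H$ is compactly embedded in $X$.

We also need derivatives of solution maps, so we adjoin the variational equation $z_t=Az+h_xz_x$. The pair $(h,z)$ solves (13) with force $(f,0)$ and product $(h,z)(\tilde h,\tilde z)=(h\tilde h,h\tilde z+\tilde hz)$. All estimates in this subsection are for such pairs. An affine map $h\mapsto Lh+\zeta$ acts on pairs by $(h,z)\mapsto(Lh+\zeta,Lz)$.

Let $K_t=e^{-\nu t\partial_x^4}$. Then $\|\partial_x^jK_th\|_\infty\le C_jt^{-j/4}\|h\|_\infty$. A contraction argument in the norm $\sup_t(\|h\|_\infty+t^{1/4}\|h_x\|_\infty)$ solves (13) locally in $X^2$, and solutions continue globally in $H\times H$. For $t>0$, the uncontrolled flow $\Sigma_t$ maps $X^2$ continuously into every Sobolev space. On bounded subsets of $X^2$, for small $t$,
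$$\|\Sigma_th-K_th\|_\infty\le C\int_0^t\big((t-s)^{-1/4}s^{-1/4}+s^{-1/2}\big)ds\le Ct^{1/2}.\tag{14}$$

Fix a compact parameter space $\mathcal P$. Consider families of pulses $f_\theta$ of a common duration, continuous from $\mathcal P$ to $L^\infty$. Follow their maps by a spatial translation independent of $\theta$. Let $\mathcal M$ consist of the maps $\mathcal P\times X^2\to X^2$ that can be approximated by these, uniformly on every compact set. Since translations preserve $H_S$, the class $\mathcal M$ is closed under composition at fixed $\theta$. It is also closed under limits that are uniform on compact sets.

**Lemma 4.** *Let $\zeta_\theta\in C(\mathbb T)$ and $\eta_\theta\in C^\infty(\mathbb T)$ be continuous families of $2\pi/d$-periodic functions, with $\eta_\theta''<1$. Then $\mathcal M$ contains the maps*
$$h\mapsto h+\zeta_\theta\qquad\text{and}\qquad h\mapsto h\circ(\mathrm{id}-\eta_\theta')^{-1}.$$

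*Proof.* With $\tau=t/\delta\in[0,1]$, we use three equations of the form
$$g_\tau=b_\delta g_x+c_\delta+\delta\big(Ag+\tfrac12g_x^2\big).$$

1. Taking $h=g$ and $f=\eta/\delta$, with $\eta\in H_S$, gives $b_\delta=0$ and $c_\delta=\eta$.
2. Taking $h=\delta^{-1/2}\eta+g$ and $f=0$ gives $b_\delta=\delta^{1/2}\eta'$ and $c_\delta=\frac12\eta'^2+\delta^{1/2}A\eta$.
3. Take $h=\delta^{-1}y+g$ and $f=0$, where $y_\tau=\frac12y_x^2$ and $y(0)=\eta$. This gives $b_\delta=y_x$ and $c_\delta=Ay$. The characteristics are $x-\tau\eta'(x)$, so $y$ is smooth up to $\tau=1$ if $\eta''<1$.

In each case $b_\delta\to b$ and $c_\delta\to c$ smoothly as $\delta\to0$. Let $g^0$ solve $g^0_\tau=bg^0_x+c$ with the same data, bounded in $H^5$. The error $\xi=g-g^0$ satisfies
$$\xi_\tau=b_\delta\xi_x+\delta\big(A\xi+g^0_x\xi_x+\tfrac12\xi_x^2\big)+o(1),$$
with the remainder measured in $H^1$. Test against $-\xi_{xx}$. The two products in parentheses contribute at most $C\delta(\|\xi\|_1+\|\xi\|_1^2)\|\xi\|_3$. Using the dissipation $\delta\nu\|\xi\|_3^2$, we get
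$$\tfrac d{d\tau}\|\xi\|_1^2\le C(\|\xi\|_1^2+\|\xi\|_1^4)+o(1).$$
Thus $g(1)\to g^0(1)$ uniformly in the data and in $\theta$. For a compact set of data in $X^2$, first apply $\Sigma_t$, and let $t\to0$ at the end. Hence $g(0)\mapsto g^0(1)$ lies in $\mathcal M$ whenever the shifts between $h$ and $g$ do.

Let $\mathcal E$ be the set of trigonometric polynomials $\eta$, modulo constants, such that $h\mapsto h+a(\theta)\eta$ lies in $\mathcal M$ for every continuous $a\ge0$. It is a translation-invariant convex cone. Sufficiently many equally spaced translates of $\eta$ sum to a constant, so $\mathcal E$ is a vector space. By translation invariance it is spanned by pairs $\cos kx,\sin kx$.

Case 1 gives $H_S\subset\mathcal E$. Case 2, applied to $\sqrt a\,\eta$, shows that $\eta\in\mathcal E$ implies $\eta'^2\in\mathcal E$. By polarization, the wavenumbers of $\mathcal E$ are closed under sums and differences, so they include all multiples of $d$. Fejér approximation gives the first assertion.

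In case 3, $g^0(1)$ equals $g(0)\circ(\mathrm{id}-\eta')^{-1}$ plus a $2\pi/d$-periodic function independent of $g(0)$. Subtracting that function gives the second assertion. ∎

Write $\mathcal Rh=h(\cdot+2\pi/d)$. Call an increasing homeomorphism $\Phi$ *admissible* if $\Phi(x+2\pi/d)=\Phi(x)+2\pi/d$. If $\Phi$ is also a smooth diffeomorphism, then $\Phi^{-1}=\mathrm{id}-\eta'+\text{const}$, with $\eta$ as in Lemma 4. By approximation, $h\mapsto h\circ\Phi$ lies in $\mathcal M$ for every admissible $\Phi$.

Reparametrization cannot change the range of $h$. Fourth-order diffusion can, because it has no maximum principle. Combining the two gives much more.

**Proposition 1.** *Every bounded linear operator $L$ on $C(\mathbb T)$ with $L1=1$ and $L\mathcal R=\mathcal RL$ defines an element of $\mathcal M$.*

*Proof.* Let $\mathcal L$ be the set of those operators of this kind that lie in $\mathcal M$.

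*Step 1: interpolation with overshoot.* Let $K$ be the Schwartz function on $\mathbb R$ with Fourier transform $e^{-\xi^4}$, and put $\Theta(x)=\int_{-\infty}^xK$. Since $K$ is even and has zero second moment,
$$\Theta(-x)=1-\Theta(x),\qquad\int_0^\infty x(1-\Theta(x))\,dx=0.$$
So $\Theta$ exceeds $1$ somewhere. The function $\vartheta(s)=\Theta(\tan\pi(s-\frac12))$ is continuous on $[0,1]$, with $\vartheta(0)=0$ and $\vartheta(1)=1$. Its range is $[-\epsilon,1+\epsilon]$ for some $\epsilon>0$.

Given increasing nodes $(x_j)_{j\in\mathbb Z}$ with $x_{j+m}=x_j+2\pi/d$, define
$$(\mathcal Ih)\big(x_j+s(x_{j+1}-x_j)\big)=h(x_j)+\vartheta(s)\big(h(x_{j+1})-h(x_j)\big),\qquad0\le s\le1.$$
We claim that $\mathcal I\in\mathcal L$. Let $\bar x_j$ be the midpoint of $[x_j,x_{j+1}]$, and let $\bar h$ be the step function equal to $h(x_j)$ on $(\bar x_{j-1},\bar x_j)$. Uniformly for $h$ in a compact set, we can make $h\circ\Phi$ arbitrarily close to $\bar h$ in $L^1$, with $\Phi$ admissible. By (14), for small $t$ we can therefore choose $\Phi$ so that $\|\Sigma_t(h\circ\Phi)-K_t\bar h\|_\infty\le Ct^{1/2}$. Uniformly on $[x_j,x_{j+1}]$,
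$$K_t\bar h(x)=h(x_j)+\Theta\Big(\frac{x-\bar x_j}{(\nu t)^{1/4}}\Big)\big(h(x_{j+1})-h(x_j)\big)+o(1).$$
Now reparametrize each such interval so that the argument of $\Theta$ becomes $\tan\pi(s-\frac12)$ outside shrinking neighbourhoods of the endpoints. Letting $t\to0$ proves the claim.

*Step 2: editing nodal values.* A *chain* is a sequence of linear functionals $(\alpha_j)_{j\in\mathbb Z}$ with $\alpha_{j+m}=\alpha_j\circ\mathcal R$. Call it *attainable* if $\alpha_j(h)=(L'h)(x_j)$ for some $L'\in\mathcal L$ and nodes as above. By reparametrization, the positions of the nodes do not matter. The following moves, made simultaneously in every period, preserve attainability.

- *Delete a term*, provided some term remains.
- *Insert $\alpha+s(\beta-\alpha)$ between neighbours $\alpha,\beta$, for any real $s$.* Composing with $\mathcal I$ allows $s\in[-\epsilon,1+\epsilon]$. Inserting again next to $\alpha$ and deleting the first insertion shows that the allowed $s$ are closed under multiplication. Hence they fill $\mathbb R$.
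- *Copy a term into any gap.* With $\kappa=(\alpha+\beta)/2$, the previous moves give
$$(\alpha,\beta)\to(\alpha,\kappa,\beta)\to(\alpha,\beta,\kappa,\alpha,\beta)\to(\alpha,\beta,\alpha).$$
Repeating this and deleting the previous copy moves the copy forward one gap at a time. Since $\mathcal R^d$ is the identity, the chain is periodic, and every gap is reached.

Any two terms can thus be copied into neighbouring positions. By induction, any affine combination of terms can be inserted anywhere. Start from the point evaluations at the nodes, insert a desired finite list consecutively, and delete everything else. This shows that every chain of signed measures of mass one supported on the nodes is attainable.

*Step 3.* Given $L$, the functionals $h\mapsto(L\mathcal Ih)(x_j)$ form such a chain. Hence $\mathcal IL\mathcal I=\mathcal IL'$ for some $L'\in\mathcal L$, and so $\mathcal IL\mathcal I\in\mathcal L$. As the mesh tends to zero, $\mathcal IL\mathcal I\to L$ uniformly on compact sets. ∎

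**Remark 3 (reset pulse).** The operator $Lh=\hat h_0$ is zero on $X$. Follow an approximating pulse by $\Sigma_1$, and drop the translation. For any $\varepsilon>0$, this gives a single pulse whose map sends the entire ball $\|u\|\le R_0$ into the ball $\|u\|\le\varepsilon$.

### 5.2 A pulse that removes the unstable directions

Let $P$ project onto the modes with $\lambda_k>-4\lambda$. These are the modes $0<|k|\le N$, for some $N\ge n$. Put $P^\perp=1-P$. On $P^\perp H$, estimate (3) holds with $e^{-4\lambda t}$ in place of $e^{\lambda t}$.

For small $\zeta\in P^\perp H$, consider the Lyapunov–Perron equation
$$y(t)=e^{tA}\zeta+\int_0^te^{(t-s)A}P^\perp B(y)\,ds-\int_t^\infty e^{(t-s)A}PB(y)\,ds.$$
Both integrals are bounded quadratic maps for the norm $\sup_te^{4\lambda t}\|y(t)\|$. The implicit function theorem gives an uncontrolled, noise-free solution $y[\zeta]$, smooth in $\zeta$, with $\|y[\zeta](t)\|\le C\|\zeta\|e^{-4\lambda t}$. Near $0\in H$, define
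$$\Gamma(u)=u-y[P^\perp u](0)\in PH.$$
This map is smooth and commutes with translations. It satisfies $\Gamma(0)=0$ and $D\Gamma(0)=P$.

**Proposition 2.** *For every sufficiently small $\varepsilon>0$ there is a pulse whose map $F$ satisfies*
$$\|F(0)\|<\varepsilon,\qquad\Gamma(F(0))=0,\qquad D(\Gamma\circ F)(0)\,P=0.$$

*Proof.* We use height variables. Put $M=2Nd+1$ and $Lh=\sum_{|k|\le N}\hat h_ke^{iMkx}$. This operator satisfies the hypotheses of Proposition 1, and $PL=0$. The integers
$$j-Mk,\qquad0<|j|,|k|\le N,\quad j\equiv k\pmod d,$$
are distinct nonzero multiples of $d$. Let $\theta=(\zeta,\eta)$, where $\zeta\in PH$ is $\mathcal R$-invariant and $\eta$ is a real trigonometric polynomial with these wavenumbers. Let $\mathcal P$ be a small closed ball of such $\theta$. Set
$$F_\theta(h)=\Sigma_1\big((Lh)\circ(\mathrm{id}-\eta')^{-1}+\zeta\big),\qquad\Xi(\theta)=\big(\Gamma(F_\theta(0)),\ D(\Gamma\circ F_\theta)(0)|_{PH}\big).$$

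All these maps commute with $\mathcal R$. Thus $\Xi$ takes values in the space $Y$ of pairs consisting of an $\mathcal R$-invariant element of $PH$ and an endomorphism of $PH$ commuting with $\mathcal R$. Such endomorphisms are the matrices with $a_{-j,-k}=\overline{a_{jk}}$ and with $a_{jk}=0$ unless $j\equiv k\pmod d$.

We have $\Xi(0)=0$. The first component of $\Xi$ does not depend on $\eta$, so $D\Xi(0)$ is block triangular. Its diagonal blocks are $\zeta\mapsto e^A\zeta$ and $\eta\mapsto e^AP(\eta'\,\partial_xL\,\cdot)$. The $(j,k)$ entry of the last operator is
$$-e^{\lambda_j}Mk\,(j-Mk)\,\hat\eta_{j-Mk}.$$
Hence $D\Xi(0)$ is an isomorphism onto $Y$. After shrinking $\mathcal P$, we have $\|F_\theta(0)\|<\varepsilon/2$, and $\theta\mapsto\theta-D\Xi(0)^{-1}\Xi(\theta)$ maps $\mathcal P$ into $\frac12\mathcal P$.

By Lemma 4 and Proposition 1, the map inside $\Sigma_1$ belongs to $\mathcal M$. Replace it by an approximating family of pulse maps, followed by a translation. Because the approximation holds for pairs $(h,z)$, the resulting continuous map $\tilde\Xi:\mathcal P\to Y$ is uniformly close to $\Xi$. Brouwer's theorem, applied to $\theta\mapsto\theta-D\Xi(0)^{-1}\tilde\Xi(\theta)$, gives a zero of $\tilde\Xi$. The translation can be dropped, since it commutes with $\Sigma_1$ and $\Gamma$. ∎

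A *$\kappa$-cycle* consists of two phases: this pulse, and then a wait with $f=0$ for the time $\tau=\lambda^{-1}\log(1/\kappa)$. Let
$$\mathcal B_\kappa=\{u\in H:\ \|u\|^2+\|P^\perp u\|\le\kappa^3\}.$$

**Lemma 5.** *For suitable $\varepsilon$ and $\kappa_0>0$, the following holds when $\kappa\le\kappa_0$. Suppose a $\kappa$-cycle of (1) starts in $\mathcal B_\kappa$, and $\|\omega_s\|\le\kappa^4$ in each phase, where $s$ is the start of the phase. Then the cycle ends in $\mathcal B_{\kappa/2}$, and $\int\|u\|^2dt\le C$ over the cycle.*

*Proof.* By Proposition 2 and Taylor's formula, $\|\Gamma(F(u))\|\le C(\|u\|^2+\|P^\perp u\|)$ near $0$. The noise changes the outcome of the pulse by $O(\kappa^4)$. So the state $u_1$ after the pulse has $\|u_1\|\le2\varepsilon$ and $\|\Gamma(u_1)\|\le C\kappa^3$.

Measure time from the end of the pulse, and put
$$m(t)=\sup_{s\le t}e^{-\lambda s}\big\|u(s)-y[P^\perp u_1](s)\big\|.$$
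For $t\le\tau$, (3) and (4) give
$$m\le C\kappa^3+C_0\varepsilon m+C_0\kappa^{-1}m^2,$$
with $C_0$ independent of $\varepsilon$. Fix $\varepsilon$ with $C_0\varepsilon\le\frac12$. For small $\kappa$, continuity of $m$ gives $m\le C\kappa^3$. Therefore
$$\|u(t)\|\le C\big(e^{-4\lambda t}+\kappa^3e^{\lambda t}\big).$$
This bounds the integral and gives $\|u(\tau)\|^2\le C\kappa^4$. Projecting (4), we also get
$$\|P^\perp u(\tau)\|\le C\kappa^4+C\int_0^\tau\big(1+(\tau-s)^{-3/8}\big)e^{-4\lambda(\tau-s)}\|u(s)\|^2ds\le C\kappa^4.$$
Finally, $C\kappa^4\le(\kappa/2)^3$ for small $\kappa$. ∎

### 5.3 Proof of the logarithmic upper bound

Divide time into blocks of length $\sigma^{-3}$. In each block, apply the following schedule.

1. Set $f=0$ for the time $1/\sigma$.
2. Apply a reset pulse that maps the ball of radius $R_0$ into a ball whose double lies in $\mathcal B_{\kappa_0}$.
3. Until the block ends, run $\kappa_i$-cycles with $\kappa_i=\max(2^{-i}\kappa_0,\sigma^{1/8})$, $i=0,1,\dots$

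This control is deterministic and bounded independently of $\sigma$.

Call a block *good* if $\|u\|\le1/\sigma$ at its start, $\|w\|\le\sigma^{1/2}$ during step 1, and $\|\omega_s\|\le\sigma^{1/2}$ in every later phase. There are $O(\sigma^{-3})$ later phases, and the length $\tau$ of each satisfies $e^{\lambda\tau}\le\sigma^{-1/8}$. By Lemma 1(i) and (6) with large $j$, every sufficiently late block is good with probability at least $1-C\sigma^4$.

By Lemma 1(i) and Cauchy–Schwarz, bad blocks contribute at most $C\sigma^2$ to the long-time average of $\mathbb E\|u\|^2$. Steps 1 and 2 occupy a fraction $O(\sigma^2)$ of the time, so they contribute no more than that order. Hence
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|u\|^2\le C\sigma^2+\sigma^3\sup_{\text{blocks}}\mathbb E\Big[\mathbf 1_{\rm good}\int_{\text{step 3}}\|u\|^2\Big].\tag{15}$$

In a good block, step 3 starts in $\mathcal B_{\kappa_0}$, by Lemma 1(ii) and continuous dependence on $\omega_s$. Since $\sigma^{1/2}\le\kappa_i^4$ and $\kappa_{i+1}\ge\kappa_i/2$, Lemma 5 applies to each cycle in turn. The number of cycles is at most
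$$C\log(1/\sigma)+\frac{C\sigma^{-3}}{\log(1/\sigma)}.$$
So (15) is at most $C/\log(1/\sigma)$. As $r_*\le r_{\rm ol}$, this completes the proof of Theorem 1(b) and (c). ∎

## 6. Feedback controls

Let $d=1$. We keep the block structure of Section 5.3 and replace step 3 by a feedback that measures the state at equally spaced times.

### 6.1 Derivation of the controlled equation

Put $\ell_p=\min(\ell,p)$, which is again subadditive. Define the dilation $\Delta_\varepsilon e^{ikx}=\varepsilon^{\ell_p(k)}e^{ikx}$. The substitution $u=\Delta_\varepsilon U$, $f=\varepsilon g$ turns (4) into the same equation with control $g$, noise $\Delta_\varepsilon^{-1}\omega_s$ and nonlinearity
$$\widehat{B_\varepsilon(U)}_k=-\frac{ik}2\sum_{a+b=k}\varepsilon^{\ell_p(a)+\ell_p(b)-\ell_p(k)}\,\hat U_a\hat U_b.$$
The exponents are nonnegative integers. They vanish exactly when $\ell(a)+\ell(b)=\ell(k)\le p$. Let $B_0$ keep only those terms. For $\varepsilon\le1$, the map $B_\varepsilon$ satisfies (3) uniformly, and $B_\varepsilon-B_0$ satisfies it with an extra factor $\varepsilon$. The limit equation is
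$$U_t=AU+B_0(U)+g,\qquad g\in H_S.\tag{16}$$

On the finite-dimensional space $\mathcal V$ of modes with $\ell(k)\le p$, equation (16) is triangular in $\ell$. Its solutions are therefore global, and are bounded on bounded time intervals in terms of the data and the control. By the definition of $p$, all other modes decay at rate at least $\mu$. Fix $T_0$ with $e^{-\mu T_0}\le2^{-p-2}$.

**Lemma 6.** *There is a finite list of bounded controls on $[0,T_0]$ such that, whenever $\|U(0)\|\le1$, one of them gives $\|U(T_0)\|\le2^{-p-1}$ in (16).*

*Proof.* Let $\mathcal E_0$ be the set of $\eta\in\mathcal V$ with the following property. Each shift $U\mapsto U+a\eta$, $a\ge0$, is a locally uniform limit of solution maps on $\mathcal V$ whose durations tend to zero. As in Lemma 4, $\mathcal E_0$ contains $H_S$ and is a translation-invariant convex cone. Hence it is a vector space spanned by Fourier pairs.

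Substituting $U=\delta^{-1/2}\eta+V(t/\delta)$ with $g=0$ gives $V_\tau=B_0(\eta)+O(\delta^{1/2})$ on bounded sets. So $\eta\in\mathcal E_0$ implies $B_0(\eta)\in\mathcal E_0$. Every $k$ with $2\le\ell(k)\le p$ can be written as $a+b$, with $\ell(a)=1$ and $\ell(b)=\ell(k)-1$. For these wavenumbers, $B_0(e^{iax},e^{ibx})=-\frac{ik}2e^{ikx}$. Polarization and induction give $\mathcal E_0=\mathcal V$.

Given $U(0)$, let $\eta$ be the $\mathcal V$-component of the uncontrolled solution at time $T_0$. Use no control until just before $T_0$, and then approximate the shift by $-\eta$. The $\mathcal V$-component of $U(T_0)$ then has norm less than $2^{-p-2}$. This is an open condition on the $\mathcal V$-component of $U(0)$, so compactness gives a finite list. The remaining modes contribute at most $2^{-p-2}$. ∎

Let $M_0$ bound the controls in this list. By the estimates for $B_\varepsilon$ and Gronwall's inequality with kernel $t^{-3/8}$, there is $\varepsilon_0\in(0,1)$ with the following property. Suppose that, on $[s,s+T_0]$,
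$$\varepsilon\le\varepsilon_0,\qquad\|U(s)\|\le1,\qquad\|g\|\le M_0,\qquad\|\omega_s\|\le\varepsilon_0\varepsilon^p.\tag{17}$$
Then $U=\Delta_\varepsilon^{-1}u$ stays within $2^{-p-1}$ of the corresponding solution of (16). In particular, $\|U\|\le C$.

We now define the feedback. Put
$$[u]=\inf\{\varepsilon>0:\ \|\Delta_\varepsilon^{-1}u\|\le1\}.$$
At sampling times $t_i$ spaced by $T_0$, let $\varepsilon_i=[u(t_i)]$. If $0<\varepsilon_i\le\varepsilon_0$, apply $f=\varepsilon_ig(\cdot-t_i)$ on $[t_i,t_{i+1})$. Here $g$ is the first control in the list that works for $\Delta_{\varepsilon_i}^{-1}u(t_i)$. Otherwise apply $f=0$. This control is adapted and bounded independently of $\sigma$.

### 6.2 Proof of the power-law upper bound

Choose the reset pulse so that it maps the ball of radius $R_0$ into the ball of radius $\varepsilon_0^p/2$. Use the feedback as step 3, starting at a time $t_1$, with the sampling intervals as its phases. Then (15) still holds, and $\varepsilon_1\le\varepsilon_0$ in a good block. Define
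$$\varepsilon_i'=\Big(\varepsilon_0^{-1}\sup_{[t_i,t_{i+1}]}\|\omega_{t_i}\|\Big)^{1/p}.$$
In a good block $\varepsilon_i'=O(\sigma^{1/(2p)})$. By (6), $\mathbb E(\varepsilon_i')^2\le C\sigma^{2/p}$.

Suppose that $\varepsilon_i\le\varepsilon_0$. There are two cases.

- If $\varepsilon_i\ge\varepsilon_i'$, then (17) holds with $\varepsilon=\varepsilon_i$. Lemma 6 gives $\|U(t_{i+1})\|\le2^{-p}$, and so $\varepsilon_{i+1}\le\varepsilon_i/2$.
- If $\varepsilon_i<\varepsilon_i'$, then (17) holds with $\varepsilon=\varepsilon_i'$ and control $f/\varepsilon_i'$. The bound $\|U\|\le C$ gives $\varepsilon_{i+1}\le C\varepsilon_i'$.

In both cases,
$$\varepsilon_{i+1}\le\max(\varepsilon_i/2,\ C\varepsilon_i'),\qquad\sup_{[t_i,t_{i+1}]}\|u\|\le C\max(\varepsilon_i,\varepsilon_i').$$
For small $\sigma$, induction shows that $\varepsilon_i\le\varepsilon_0$ throughout a good block. Squaring and summing gives $\sum\varepsilon_i^2\le C\big(1+\sum(\varepsilon_i')^2\big)$. There are $O(\sigma^{-3})$ sampling intervals, so
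$$\mathbb E\Big[\mathbf 1_{\rm good}\int_{\text{step 3}}\|u\|^2\Big]\le C\big(1+\sigma^{-3}\sigma^{2/p}\big).$$
By (15), $r_*^2\le C\sigma^{2/p}$. This completes the proof of Theorem 1. ∎

## 7. Conclusions

Under assumption (2), we have found the weak-noise order of the least roughness for every nonempty finite set of actuated wavenumbers, with and without feedback. The order $\sigma$ in the periodic design of [10] cannot be improved by any control law, and it requires an actuator on every unstable mode. With fewer actuators the nonlinearity must carry the control to the remaining modes. Of order $n^{1/j}$ actuators are then necessary and sufficient for roughness $O(\sigma^{1/j})$, for each fixed $j$. Feedback improves the order of the roughness exactly when the actuated wavenumbers have greatest common divisor one.

These results concern time averages, and the controls produce occasional bursts whose amplitude does not vanish with $\sigma$. Our constants come partly from compactness arguments, and we have not estimated their dependence on the domain size. That dependence, the neutral case $\nu^{-1/2}\in\mathbb N$, and the existence of a limit for $\sigma^{-1/p}r_*$ are not addressed here.
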